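# HOW MUCH MEMORY DOES THE ANALYST NEED? SOURCE IDENTIFICATION WITH MARKOV SOURCES AT SMALL DISTORTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The source identification game is usually solved for an analyst who sees only the type of the test sequence. We ask what this restriction costs when the sources have memory. We consider a generic pair of first-order Markov sources with positive transition probabilities, any nontrivial false positive exponent (at most one value is excluded), and a sufficiently small Hamming distortion. In this setting we construct a Nash equilibrium between an unrestricted analyst and a randomized adversary, and we compute its payoff. Markov types never attain this payoff. Either the frequencies of triples attain it, or no finite window length does. For binary sources the second alternative always holds. Under that alternative, when an explicit parameter is below 2, we determine the loss caused by a window of length $k$ up to constant factors.

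## 1. INTRODUCTION

An attack that restores the statistics used by a forensic detector often leaves traces in statistics of higher order. These traces lead to a new detector, and then to a new attack. The source identification game of Barni [1] lets us ask whether this escalation ever ends. In that game an adversary (AD) changes a limited fraction of a sequence drawn from a source $Y$, hoping that a forensic analyst (FA) will attribute it to a source $X$.

Following Merhav and Sabbag [2], the game is solved in [1] for an FA limited to the type of the sequence. The same restriction, with memoryless sources, is used in [3, 4, 5]. Section 3.4 of [1] observes that the method carries over to Markov sources and Markov types. It does not ask whether those types are the right statistics once an adversary is present.

We answer this question for generic first-order Markov sources with positive transition probabilities and small Hamming distortion. The frequencies of pairs, which suffice when there is no attack, are strictly suboptimal. The window length needed is either three or infinite, and which one can be read off the transition matrices (Theorem 2). The proof rests on an exact solution of the unrestricted game (Theorem 1). In one of the two regimes where no window suffices, we also find the exact rate at which longer windows approach the optimum (Theorem 3).

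The idea of flattening the likelihood ratio along the moves of the adversary, and certifying the resulting test by a least favorable pair, is due to Huber [6]. Robust tests for Markov processes are studied in [7, 8]. There the uncertainty concerns the conditional law of the next symbol. Here the AD edits a completed sequence, so that one change affects two transitions and different changes interfere. Without an adversary the exponents are classical [9]. We know of no earlier exact determination of the statistics that the FA needs for sources with memory.

## 2. NOTATION AND DEFINITIONS

The sources $X$ and $Y$ are stationary first-order Markov chains on a finite alphabet $\mathcal X$, with positive transition probabilities $P_X(y|x)$ and $P_Y(y|x)$. We write $\mathcal D$ for the divergence between distributions and for the divergence rate between sources. The notation $f\asymp g$ means that $f/g$ lies between two positive constants.

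The *$k$-type* of $x^n$ is the empirical distribution of its $n$ cyclic windows of length $k$. Ordinary types correspond to $k=1$ and Markov types to $k=2$. For fixed $k\ge2$, the sequences having a given $k$-type $\nu$ have total $P_X$-probability at least $n^{-O(1)}e^{-n\mathcal D_k(\nu)}$ [10], where

$$\mathcal D_k(\nu)=\sum_{x_1^k}\nu(x_1^k)\log\frac{\nu(x_k|x_1^{k-1})}{P_X(x_k|x_{k-1})}. \tag{1}$$

The function $\mathcal D_k$ is nonnegative, continuous and convex.

### 2.1. The game

**Definition 1.** *Fix $\lambda,D>0$.*

- *The FA chooses acceptance regions $\Lambda_n\subseteq\mathcal X^n$ with $\liminf-\frac1n\log P_X(\Lambda_n^c)\ge\lambda$.*
- *The AD chooses maps $y^n\mapsto z^n$, possibly randomized, with Hamming distance $d_H(y^n,z^n)\le nD$.*
- *The payoff of the FA is $\liminf-\frac1n\log P_{fn}$, where $P_{fn}$ is the probability that $z^n\in\Lambda_n$ when $y^n$ is drawn from $Y$.*

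*We denote by $\varepsilon_\infty$ the supremum of the payoffs that the FA can guarantee. We define $\varepsilon_k$ in the same way for regions that depend only on the $k$-type.*

Thus $\varepsilon_1\le\varepsilon_2\le\dots\le\varepsilon_\infty$. These values are the same for a deterministic AD, because every region has a deterministic best response.

### 2.2. The critical substitution

Let $\ell(x,y)=\log[P_X(y|x)/P_Y(y|x)]$. A *substitution* is an unordered pair of words $\{uav,ubv\}$ with $a\ne b$. Its *gain* is the absolute value of

$$\ell(u,b)+\ell(b,v)-\ell(u,a)-\ell(a,v). \tag{2}$$

**Definition 2.** *The pair $(X,Y)$ is generic if exactly one substitution, called critical, has maximal gain. We denote this gain by $L$ and the next largest by $L'$.*

For $(u,v)=(a,b)$ and $(b,a)$, the form (2) is the average of the forms for $(a,a)$ and $(b,b)$. These two substitutions are therefore never critical. After possibly exchanging $a$ and $b$, a generic pair is of one of two kinds:

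- **separated:** at least one of $u,v$ lies outside $\{a,b\}$;
- **overlapping:** the critical substitution is $\{aaa,aba\}$.

Apart from the coincidence just noted, distinct substitutions give forms that differ even up to sign. By Perron–Frobenius normalization, every real matrix arises as $\ell$ up to terms $h(y)-h(x)+\text{const}$, which do not affect (2). A tie for the maximum is thus a nontrivial analytic condition, and generic pairs form an open set of full measure. Both kinds occur when $|\mathcal X|\ge3$: take $u=v$, and let $\ell$ be $1$ on the transitions of $ubv$, $-1$ on those of $uav$, and $0$ elsewhere.

From now on the pair is generic. For its critical substitution put

$$t_X=\frac{P_X(b|u)P_X(v|b)}{P_X(a|u)P_X(v|a)},$$

define $t_Y$ likewise, and write $t_X/t_Y=e^{\sigma L}$ with $\sigma=\pm1$.

### 2.3. Blocks and cells

Choose $c\in\{u,v\}\setminus\{a,b\}$ in the separated case and $c=b$ in the overlapping case. A *block* is a word that begins and ends with $c$ and does not contain $cc$. The one-letter word $c$ is a block. Every word that begins and ends with $c$ factors uniquely into blocks. For a block $\omega$, let $P_X(\omega)$ be the product of the transition probabilities along $\omega c$, and define $P_Y(\omega)$ likewise. Both are probability distributions on blocks.

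A *mark* is the middle position of an occurrence of $ubv$, and $N$ denotes the number of marks. Replacing all marks by $a$ gives the *erased* word. We group the possible marks into *cells*.

- In the separated case, a cell is the middle position of an occurrence of $uav$ or $ubv$. Cells are never adjacent. Each has two configurations, unmarked and marked.
- In the overlapping case, a cell is a maximal run of $a$'s in the erased word. The configurations of a cell of length $m$ form the family $I_m$ of subsets of $\{2,\dots,m-1\}$ with no two adjacent elements.

Critical substitutions preserve the erased word, the cells and the block boundaries. The blocks with a given erasure $\bar\omega$ are obtained by choosing a configuration freely in each cell. They satisfy

$$P_X(\omega)=P_X(\bar\omega)\,t_X^{N(\omega)},\qquad P_Y(\omega)=P_Y(\bar\omega)\,t_Y^{N(\omega)}. \tag{3}$$

For a family $C$ of configurations and $t>0$, let $Z_C(t)=\sum_{x\in C}t^{N(x)}$ and $\mu_{C,t}(x)=t^{N(x)}/Z_C(t)$. Let $\bar N_C(t)$ be the mean of $N$ under $\mu_{C,t}$. For $C=I_m$ this is the hard-core model on a path. Its partition function is the Fibonacci polynomial $F_m$, defined by $F_0=0$, $F_1=1$ and $F_{m+1}=F_m+tF_{m-1}$. Explicitly,

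$$F_m(t)=\rho_t^m\,\frac{1-(-\gamma_t)^m}{2\rho_t-1},\qquad \rho_t=\frac{1+\sqrt{1+4t}}2,\qquad \gamma_t=1-\frac1{\rho_t}. \tag{4}$$

The marks of $x\in I_m$ divide $[0,m+1]$ into $N+1$ *gaps* of length at least 2. Let $J$ be the number of gaps of odd length, and let $I_{m,J}$ be the family of configurations with a given $J$.

## 3. SOURCE IDENTIFICATION WITH MARKOV SOURCES

### 3.1. Monotonicity inside a cell

An efficient attack should only add marks or only remove them. By Strassen's theorem [11], a law on configurations can be turned into another by adding marks if and only if the second *dominates* the first. This means that it gives at least as large a mean to every function that is nondecreasing under inclusion. We call $\mu_{C,t}$ *monotone* on an interval if it increases with $t$ in this order.

**Lemma 1.**

1. *For every $m$, the law $\mu_{I_m,t}$ is monotone on $(0,1]$.*
2. *For every compact interval in $(0,2)$ there is an $m_0$ such that $\mu_{I_m,t}$ is monotone on that interval for all $m\ge m_0$.*
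3. *For every nonempty $C=I_{m,J}$, the law $\mu_{C,t}$ is monotone on $(0,\infty)$, and*

$$\bar N_C(t)=\frac{S+1}{1+t}-\frac JS-1,\qquad S=\frac{t(m+1)-(t-2)J}{2}. \tag{5}$$

*Proof.* Give a weight $w(x,i)$ to each pair $x\subsetneq x\cup\{i\}$ in $C$. Let $\operatorname{div}(x)$ be the total weight of the removals from $x$, minus $t$ times the total weight of the additions to $x$. Under $\mu=\mu_{C,t}$, every function $\psi$ satisfies

$$\mathbb E[\psi\operatorname{div}]=\sum_{x,i}\mu(x\cup\{i\})\,w(x,i)\,[\psi(x\cup\{i\})-\psi(x)].$$

In particular $\mathbb E\operatorname{div}=0$. Since $t\frac d{dt}\mathbb E\psi=\operatorname{Cov}(\psi,N)$, it is enough to find, for each $t$, nonnegative weights whose divergence is a positive multiple of $N$ plus a constant.

*Parts 1 and 2.* We may assume $j=m-2\ge1$. Let $x_1,\dots,x_j$ be the indicators of the marks, with $x_0=x_{j+1}=0$. Let $\pi_i=\Pr(x_i=1\mid x_{i-1}=0)$, with $\pi_{j+1}=0$. Then $\pi_i/(1-\pi_i)=t(1-\pi_{i+1})$. Put $\kappa_i=t(1-\pi_i)$ and

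$$h_i=x_i-\pi_i(1-x_{i-1}),\qquad B_i=x_i-t(1-x_{i-1})(1-x_i)(1-x_{i+1}).$$

Checking the case $x_{i-1}=1$, and then $(x_i,x_{i+1})=(1,0),(0,0),(0,1)$, gives

$$(1-\pi_i)B_i=h_i+\kappa_i(1-x_{i-1})h_{i+1}.$$

Given numbers $\beta_1,\dots,\beta_j$, define

$$f_{j+1}=0,\quad f_i=\beta_i-\pi_{i+1}f_{i+1},\qquad g_1=f_1,\quad g_{i+1}=f_{i+1}-\kappa_i(1-x_{i-1})g_i .$$

Each $g_i$ depends only on $x_1,\dots,x_{i-2}$. The weights $(1-\pi_i)g_i$ therefore have divergence

$$\sum_i(1-\pi_i)g_iB_i=\sum_if_ih_i=\sum_i\beta_ix_i+\text{const}. \tag{6}$$

For $t\le1$ take all $\beta_i=1$. Then $\pi_i\le\frac12$, so $\frac12\le f_i\le1$ for $i\le j$. Also $\kappa_i\le1/(2-\pi_{i+1})$. For $i<j$ it follows that

$$\kappa_if_i\le\frac{1-\pi_{i+1}f_{i+1}}{2-\pi_{i+1}}\le f_{i+1}.$$

By induction $0\le g_i\le f_i$, which proves part 1.

For part 2 take $\beta_i=1-i/(j+1)$. Write $\gamma=\gamma_t$ and $\kappa=\rho_t-1$, and note that $\kappa<1$ exactly when $t<2$. All estimates below are uniform on the given interval. By (4), both $\pi_i-\gamma$ and $\kappa_i-\kappa$ are $O(\gamma^{j-i})$, so their products with $\beta_i$ are $O(1/j)$. Since $\pi_i\le\frac23$,

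$$\Big|f_i-\frac{\beta_i}{1+\gamma}\Big|\le\frac23\Big|f_{i+1}-\frac{\beta_{i+1}}{1+\gamma}\Big|+O(1/j).$$

Hence $f_i=\beta_i/(1+\gamma)+O(1/j)$.

Next define $\bar g_1=1$ and $\bar g_{i+1}=1-\kappa(1-x_{i-1})\bar g_i$, so that $1-\kappa\le\bar g_i\le1$. Then

$$\Big|g_{i+1}-\frac{\beta_{i+1}\bar g_{i+1}}{1+\gamma}\Big|\le\kappa_i\Big|g_i-\frac{\beta_i\bar g_i}{1+\gamma}\Big|+O(1/j).$$

All the $\kappa_i$ are at most 2, and all but boundedly many are at most $(1+\kappa)/2$. These errors are therefore $O(1/j)$, and

$$(1-\pi_i)g_i\ge\frac{1-\kappa}{3(1+\gamma)}\beta_i-O(1/j).$$

Now add the mirror image of these weights, which corresponds to the coefficients $1-\beta_i$. The sum is positive for large $j$, and by (6) its divergence is $N+\text{const}$.

*Part 3.* Give a gap of length $d$ the *size* $td/2$ if $d$ is even, and $t(d-1)/2+1$ if $d$ is odd. The sizes add up to $S$. For a mark, let $\alpha\in[0,1]$ be the fraction of the total size lying to its left. Give its removal the weight

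$$(1-\alpha)\,\mathbf 1\{\text{left gap even}\}+\alpha\,\mathbf 1\{\text{right gap even}\}.$$

A removal of nonzero weight preserves $J$, and the size of the merged gap is the sum of the two sizes. We compute the divergence gap by gap.

An even gap of length $2e$ has size $z=te$. It receives $1-z/S$ from its two ends. This includes the first and last gaps, where $\alpha=0$ or $1$ at the outer end. Each of its $e-1$ splittings into even gaps has weight 1. Its contribution is

$$1-z/S-t(e-1)=(1+t)-z(1+1/S).$$

An odd gap of length $d=2e+3$ has size $z=t(e+1)+1$ and receives nothing. For $1\le i\le e$, the splittings $(2i,d-2i)$ and $(d-2i,2i)$ have total weight $1+(z-2ti)/S$. Its contribution is

$$-te(1+1/S)=(1+t-z)(1+1/S).$$

Summing gives $\operatorname{div}=(1+t)(N+1+J/S)-(S+1)$. This proves monotonicity, and $\mathbb E\operatorname{div}=0$ gives (5). □

### 3.2. Equilibrium point and payoff for an unrestricted FA

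The equilibrium depends on two parameters, $s\in(0,1)$ and a small $\delta\ge0$. Put

$$\theta=L-\delta,\qquad \tau(s)=t_X^{1-s}t_Y^s,\qquad \xi=\tau e^{\sigma s\delta},\qquad \eta=\tau e^{-\sigma(1-s)\delta}.$$

Let $t_+$ and $t_-$ be the larger and the smaller of $\xi$ and $\eta$.

We work on a rectangle $[s_1,s_2]\times[0,\delta_1]$ with $0<s_1<s_2<1$. In the overlapping case we assume $\tau\ne2$ on $[s_1,s_2]$. For small $\delta_1$, the values $\xi$ and $\eta$ then stay in a compact interval below 2 (the *low regime*) or above 2 (the *high regime*).

We partition the configurations of each cell into *layers* with two properties:

- **(A)** On each layer $C$, the law $\mu_{C,t_+}$ dominates $\mu_{C,t_-}$.
- **(B)** If $C$ is the layer of $x$, the ratio $R(x)=Z_C(t_+)/Z_C(t_-)$ does not increase when a mark is added to $x$.

In the separated case we use a single layer. We do the same in the low regime for $m\ge m_0$, where Lemma 1 gives (A).

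In the high regime the layers are the families $I_{m,J}$, and Lemma 1 again gives (A). Adding a mark cannot decrease $J$, and for $t>2$ the mean (5) decreases with $J$. Since $\log R=\int_{t_-}^{t_+}\bar N_C(t)\,dt/t$, property (B) follows.

For the finitely many lengths $m<m_0$ in the low regime we use isotonic regression [12]. Let $R$ be the least squares projection of $(t_+/t_-)^N$, with weights $t_-^N$, onto the nonincreasing functions. Take its level sets as layers. Small perturbations of $R$ by $\pm\mathbf 1_C$ remain nonincreasing, so $R=Z_C(t_+)/Z_C(t_-)$ on $C$. This is (B). Small positive perturbations on a down-set $U$ of $C$ also remain nonincreasing, so $\mu_{C,t_+}(U)\le\mu_{C,t_-}(U)$. This is (A).

For a configuration $x$ in the layer $C$, define

$$V(x)=\log\frac{\mu_{C,\xi}(x)}{\mu_{C,\eta}(x)}=\int_\eta^\xi\big(N(x)-\bar N_C(t)\big)\frac{dt}t. \tag{7}$$

For a word, $V$ is the sum over its cells. The statistic of the FA is

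$$W(\omega)=\log\frac{P_X(\omega)}{P_Y(\omega)}-V(\omega), \tag{8}$$

extended additively to concatenations of blocks.

**Lemma 2.** *For sufficiently small $\delta_1$, the following hold.*

1. *Within a layer, $W-\sigma\theta N$ is constant.*
2. *A critical substitution changes $W$ by at most $\theta$. Any other change of one interior letter changes $W$ by at most a constant $\theta'<\theta$.*

*Proof.* Part 1 follows from (3), (7) and $\xi/\eta=e^{\sigma\delta}$.

We claim that any substitution changes $V$ by $O(\delta)$, uniformly over words. In the separated case at most three positions are affected, and each contributes at most $\delta$ in absolute value.

In the overlapping case, (4) and (5) show that $\bar N_C(t)$ is a linear function of $m$ and $J$ with bounded coefficients, plus $O(1)$. By (7), $V$ is then a combination of $N$, $\sum m$ and $\sum J$ with coefficients $O(\delta)$, plus a term $O(\delta)$ for each cell. Here $\sum J$ is the number of maximal $a$-runs of even length in the unerased word. A substitution changes each of the three counts by $O(1)$, and it alters $O(1)$ cells. This proves the claim.

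A noncritical substitution thus changes $W$ by at most $L'+O(\delta)<\theta$. By (B), adding a mark changes $V$ by $\sigma(\delta+e)$ with $0\le e=O(\delta)$. It therefore changes $W$ by $\sigma(\theta-e)$. □

**Lemma 3.** *There is a unique $\varphi=\varphi(s,\delta)$ for which*

$$p(\omega)=P_X(\omega)e^{-sW(\omega)-\varphi|\omega|},\qquad q(\omega)=P_Y(\omega)e^{(1-s)W(\omega)-\varphi|\omega|} \tag{9}$$

*are probability distributions on blocks. The erased block has the same law under both, and its length has an exponential tail. There is a channel taking $q$ to $p$ that preserves the erased block and raises $W$ by exactly $\theta$ times the number of changed letters.*

*Proof.* Let $G_n=\sum_{|\omega|=n}P_X(\omega)e^{-sW(\omega)}$. Take a block of length $n+n'$ with $n,n'\ge3$, and overwrite positions $n-1,\dots,n+2$ by $acca$. The result consists of two blocks, of lengths $n$ and $n'$. This map has bounded multiplicity, and by Lemma 2 it changes weights by a bounded factor. Hence $G_{n+n'}\le KG_nG_{n'}$ for a constant $K$.

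Since $W=O(|\omega|)$, Fekete's lemma gives a finite $g=\lim\frac1n\log G_n$ with $G_n\ge e^{gn}/K$ for $n\ge3$. The series $\sum G_ne^{-\varphi n}$ thus diverges as $\varphi\downarrow g$, and equals 1 at a unique $\varphi>g$. This defines $p$ and gives the exponential tail.

Now fix the erased block $\bar\omega$ and a layer $C$ in each cell. By (3) and (7)–(9), both $p$ and $q$ give this event the mass

$$P_X(\bar\omega)^{1-s}P_Y(\bar\omega)^se^{-\varphi|\bar\omega|}\prod_{\text{cells}}Z_C(\xi)^{1-s}Z_C(\eta)^s. \tag{10}$$

Given the event, the cells are independent, with laws $\mu_{C,\xi}$ under $p$ and $\mu_{C,\eta}$ under $q$. Couple them monotonically using (A). The resulting channel only adds marks if $\sigma=1$ and only removes them if $\sigma=-1$. Part 1 of Lemma 2 completes the proof. □

Let $T=\mathbb E_p|\omega|$, $\bar W_p=\mathbb E_pW/T$ and $\bar W_q=\mathbb E_qW/T$. Define

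$$\lambda(s,\delta)=\frac{\mathcal D(p\|P_X)}T=-\varphi-s\bar W_p,\qquad D(s,\delta)=\frac{|\mathbb E_pN-\mathbb E_qN|}T=\frac{\bar W_p-\bar W_q}\theta,$$

$$\varepsilon^*(s,\delta)=\frac{\mathcal D(q\|P_Y)}T=-\varphi+(1-s)\bar W_q .$$

All three are positive when $\delta>0$. Indeed, a cell with one free position forms a single layer, and its odds of being marked are $\xi\ne t_X$ under $p$ and $\eta\ne t_Y$ under $q$, with $\xi\ne\eta$.

The two strategies are as follows.

- **Test $\Lambda^*$.** Accept $x^n$ if $W(cx^nc)\ge n\bar W_p$.
- **Attack $f^*$.** Choose $n'$ uniformly in $\{1,\dots,n\}$. Apply the channel of Lemma 3 independently to the blocks of $cy^{n'}c$, drop the padding, and leave the rest of $y^n$ unchanged. If more than $nD$ letters have changed, output $y^n$ instead.

As in [5], a random choice among polynomially many options costs nothing in the exponent.

**Theorem 1.** *Let $(s,\delta)$ lie in the rectangle, with $\delta>0$. For $\lambda=\lambda(s,\delta)$ and $D=D(s,\delta)$, the profile $(\Lambda^*,f^*)$ is a Nash equilibrium of the unrestricted game, and*

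$$\varepsilon_\infty=\varepsilon^*=-\frac{\varphi+(1-s)\lambda}{s}-(1-s)\theta D. \tag{11}$$

*Proof.* Concatenate independent $p$-blocks and condition on a block ending at position $n+2$. By the renewal theorem, this event has probability tending to $1/T$. Let $p_n$ be the law of the $n$ interior letters, and define $q_n$ likewise. Then

$$p_n(x^n)\asymp P_X(x^n)e^{-sW(cx^nc)-n\varphi},\qquad q_n(x^n)\asymp P_Y(x^n)e^{(1-s)W(cx^nc)-n\varphi}. \tag{12}$$

The weak laws of large numbers for independent blocks survive this conditioning. The blockwise channel takes $q_n$ to $p_n$.

By (12) and Markov's inequality, $\Lambda^*$ has false positive probability $O(e^{n(\varphi+s\bar W_p)})=O(e^{-n\lambda})$. By Lemma 2, an attack can succeed only if $W(cy^nc)\ge n(\bar W_p-\theta D)=n\bar W_q$. By (12), this has $P_Y$-probability $O(e^{-n\varepsilon^*})$. Thus $\Lambda^*$ guarantees $\varepsilon^*$.

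Conversely, fix any strategy $\Lambda_n$ of the FA, a number $\zeta\in(0,1)$ and a source $U\in\{X,Y\}$. Consider the choice $n'=\lfloor(1-\zeta)n\rfloor$ in $f^*$. Let $\tilde q=q_{n'}\times P_U$ and $\tilde p=p_{n'}\times P_U$, where $P_U$ governs the last $n-n'$ letters.

If $y^n\sim\tilde q$, the output before the distortion check has law $\tilde p$. The fraction of changed letters tends to $(1-\zeta)D$ in probability, so the check is passed with probability tending to one. Moreover $\frac1n\log(\tilde q/P_Y)$ tends in $\tilde q$-probability to $(1-\zeta)\varepsilon^*+\zeta\mathcal D(U\|Y)$. A change of measure gives

$$\tilde p(\Lambda_n)\to1\quad\Longrightarrow\quad\limsup-\tfrac1n\log P_{fn}\le(1-\zeta)\varepsilon^*+\zeta\mathcal D(U\|Y). \tag{13}$$

Take $U=X$. Then $\frac1n\log(\tilde p/P_X)$ tends in $\tilde p$-probability to $(1-\zeta)\lambda<\lambda$. The false positive constraint therefore forces $\tilde p(\Lambda_n)\to1$. Letting $\zeta\to0$ in (13) shows that $f^*$ holds every test to a payoff of at most $\varepsilon^*$. Formula (11) follows by eliminating $\bar W_p$ and $\bar W_q$. □

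### 3.3. Payoff for an FA with limited resources

Let $\mathbb P$ be the stationary process formed by independent $p$-blocks. The blocks can be recovered from the sequence, so $\mathbb P$ has entropy rate $H(p)/T$ and $\mathcal D(\mathbb P\|X)=\lambda$. For any blocks $\omega_1,\dots,\omega_j$,

$$\mathbb P(c\,\omega_1\cdots\omega_j\,c)=p(\omega_1)\cdots p(\omega_j)/T. \tag{14}$$

For $k\ge2$ put

$$\Delta_k=H_{\mathbb P}(x_k|x_1^{k-1})-H(p)/T=\lambda-\mathcal D_k(\mathbb P).$$

This sequence is nonnegative and nonincreasing. It vanishes at $k$ exactly when $\mathbb P$ is Markov of order $k-1$. It measures the evidence that a $k$-type misses, and the AD can exploit it.

**Lemma 4.** *In the setting of Theorem 1, for every $k\ge2$,*

$$\varepsilon_k\le\Big(1-\frac{\Delta_k}{2\lambda+2\mathcal D(Y\|X)}\Big)\varepsilon_\infty .$$

*Proof.* Assume $\Delta_k>0$. In the proof of Theorem 1, take $U=Y$ and $\zeta=\Delta_k/(2\lambda+2\mathcal D(Y\|X))$. Under $\tilde p$, the $k$-type converges in probability to the $k$-marginal of $(1-\zeta)\mathbb P+\zeta P_Y$. By convexity, the divergence (1) of this limit is at most

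$$\lambda-\Delta_k+\zeta\mathcal D(Y\|X)\le\lambda-\Delta_k/2.$$

For large $n$, every type class in a small neighborhood of the limit thus has $P_X$-probability at least $e^{-n(\lambda-\Delta_k/4)}$. An FA limited to $k$-types must accept all these classes. Now apply (13). □

At $\delta=0$ we have $V=0$, and $\varphi_0(s)=\varphi(s,0)$ is the logarithm of the Perron root of the matrix

$$M(x,y)=P_X(y|x)^{1-s}P_Y(y|x)^s.$$

This is the classical problem without an adversary [9]. Since $L>0$, the function $\varphi_0$ is strictly convex. Hence $\lambda(s,0)=s\varphi_0'(s)-\varphi_0(s)$ increases strictly from $0$ to $\mathcal D(Y\|X)$, and we write $s_\lambda$ for its inverse. For larger $\lambda$ the payoff is zero even without an attack.

**Theorem 2.** *Let $(X,Y)$ be generic and $0<\lambda<\mathcal D(Y\|X)$. In the overlapping case assume $\tau(s_\lambda)\ne2$, which excludes at most one $\lambda$. There is a $D_0>0$ such that, for every $0<D\le D_0$, Theorem 1 applies to $(\lambda,D)$ and:*

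1. *in the separated case, $\varepsilon_2<\varepsilon_3=\varepsilon_\infty$;*
2. *in the overlapping case, $\varepsilon_k<\varepsilon_\infty$ for every $k$.*

*Proof.* Choose the rectangle with $s_1<s_\lambda<s_2$. By (7), and by continuity of the projection used for $m<m_0$, the ratio $W(\omega)/|\omega|$ is continuous in $(s,\delta)$, uniformly in $\omega$. With the exponential tail of Lemma 3, this makes $\varphi$, $\lambda(s,\delta)$ and $D(s,\delta)$ continuous.

Shrink $\delta_1$ so that $\lambda(s_1,\delta)<\lambda<\lambda(s_2,\delta)$ for all $\delta\le\delta_1$. We have $D(s,0)=0$ and $D_0:=\min_sD(s,\delta_1)>0$. The Poincaré–Miranda theorem [13] states that two continuous functions on a rectangle, each changing sign between its own pair of opposite sides, have a common zero. Every $(\lambda,D)$ with $0<D\le D_0$ therefore arises from some $(s,\delta)$ with $\delta>0$.

By Lemma 4, the strict inequalities will follow from $\Delta_k>0$. For words $A,A',B,B',w$ put

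$$\chi(w)=\log\frac{\mathbb P(AwB)\,\mathbb P(A'wB')}{\mathbb P(AwB')\,\mathbb P(A'wB)}.$$

If $\Delta_k=0$, then $\chi(w)=0$ whenever $|w|\ge k-1$.

*Separated case.* Up to $O(1)$, the statistic $W(cx^nc)$ is a function of the 3-type. Hence $\varepsilon_3=\varepsilon_\infty$. Take $w=a$, $A=ccu$, $A'=ccu'$, $B=vcc$ and $B'=v'cc$, with $u'\ne u$ and $v'\ne v$. By (9) and (14), everything cancels except the window centered on $w$. Thus

$$\chi(a)=s\log\frac{1+\eta}{1+\xi}\ne0,$$

and $\Delta_2>0$.

*Overlapping case.* Take $A=B=bbb$, $A'=bba$ and $B'=abb$. Write configurations in $I_m$ as words $w$ of length $m$. By (9) and (14),

$$\chi(w)=s\,[V(w)+V(awa)-V(aw)-V(wa)]. \tag{15}$$

In the low regime, (4) and (7) give, for $m\ge m_0$,

$$V(w)=N(w)\log\frac\xi\eta-m\log\frac{\rho_\xi}{\rho_\eta}+\log\frac{2\rho_\xi-1}{2\rho_\eta-1}+e_m,\qquad e_m=\log\frac{1-(-\gamma_\eta)^m}{1-(-\gamma_\xi)^m}. \tag{16}$$

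Put $\gamma=\max(\gamma_\xi,\gamma_\eta)$. Since $\gamma_\xi\ne\gamma_\eta$, we have $e_m\sim\sigma(-\gamma)^m$. For large $m$ and every $w\in I_m$, it follows that

$$|\chi(w)|=s\,|e_m-2e_{m+1}+e_{m+2}|\asymp\gamma^m. \tag{17}$$

In the high regime take $w=a^m$. Its value of $J$ is 1 for even $m$ and 0 for odd $m$. By (5), (7) and (15),

$$\lim_{m\to\infty}|\chi(a^m)|=s\int_{t_-}^{t_+}\frac{t-2}{t(1+t)}\,dt>0.$$

In both regimes $\Delta_k>0$ for every $k$. □

The test needs unbounded memory for different reasons in the two regimes. In the low regime it erases isolated $b$'s and scores the lengths of the remaining $a$-runs. In the high regime it uses the parities of the gaps between marks. In the low regime we can measure the loss exactly.

**Theorem 3.** *In the setting of Theorem 1, suppose the pair is overlapping and the regime is low. Put*

$$r=e^{-\varphi}M(a,a)\rho_\xi^{1-s}\rho_\eta^s,\qquad\gamma=\max(\gamma_\xi,\gamma_\eta).$$

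*Then $r<1$ and, with constants independent of $k$,*

$$\varepsilon_\infty-\varepsilon_k\asymp(r\gamma^2)^k .$$

*Proof.* By (10), $\sum_{w\in I_m}p(bwb)\asymp r^m$. These masses are summable, so $r<1$. Write $\varrho=r\gamma^2$. Every gap $\varepsilon_\infty-\varepsilon_k$ is positive by (17) and Lemma 4, so we may assume that $k$ is large.

*Lower bound.* Let $m=k-1$. For words $A,B$ of length 3 and $w$ of length $m$, put

$$\mathbb P'(AwB)=\mathbb P(Aw)\,\mathbb P(wB)/\mathbb P(w).$$

The chain rule and the Hellinger lower bound on divergence give

$$3\Delta_k\ge\Delta_k+\Delta_{k+1}+\Delta_{k+2}\ge I(x_{-2}^0;x_k^{k+2}\mid x_1^{k-1})\ge\sum_{A,w,B}\big(\sqrt{\mathbb P}-\sqrt{\mathbb P'}\big)^2 .$$

Fix $w\in I_m$. The quantity $\chi(w)$ vanishes for $\mathbb P'$. By (17), one of the four words used in (15) therefore has $|\log(\mathbb P/\mathbb P')|$ at least a constant times $\gamma^m$. By (14), each of the four has $\mathbb P$-probability $\asymp p(bwb)$. Summing over $w\in I_m$ shows that $\Delta_k$ is at least a constant times $\varrho^k$. Lemma 4 gives the lower bound.

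*Upper bound.* Let $\Phi$ be the sum of $e_m$ over the cells of length $m>k-4$, and put $W_k=W+\Phi$. A cell of length $m$ and its configuration are recognized by a window of length $m+4$. Windows of length 4 count the marks, the cells and the total length of the cells. By (16), $W_k$ is thus a function of the $k$-type, up to an error bounded in $n$.

Critical substitutions preserve $\Phi$, and the others change it by $O(\gamma^k)$. By Lemma 2, each substitution changes $W_k$ by at most $\theta$ when $k$ is large.

The pair $(\Phi,|\omega|)$ has the same law under $p$ and $q$. Put $\bar\Phi=\mathbb E\Phi/T$ and $\Xi=\Phi-\bar\Phi|\omega|$. Then $\mathbb E\Xi=0$ and $\Xi=O(\gamma^k|\omega|)$.

By Cauchy–Schwarz, $\Phi^2$ is at most the number of cells times the sum of $e_m^2$ over the long cells. In the erased block, shrink one chosen cell of length $m$ to length 1. This gives an erased block $\omega'$ with the same number of cells and one distinguished cell, and the operation is injective for fixed $m$. By (10), the original erased block has probability $O(r^m)$ times that of $\omega'$. Hence

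$$\mathbb E\big[\Phi^2e^{|\omega|/k}\big]\le O(1)\sum_{m>k-4}e_m^2r^me^{m/k}\;\mathbb E\big[|\omega|^2e^{|\omega|/k}\big]=O(\varrho^k).$$

Since $\bar\Phi^2\le\mathbb E\Phi^2$, the same bound holds with $\Xi$ in place of $\Phi$.

Now use $e^x\le1+x+x^2e^{|x|}$. For a large constant $K$, all sufficiently large $k$ and all $|y|\le1$,

$$\mathbb E\,e^{y\Xi-K\varrho^k|\omega|}\le1-KT\varrho^k+O(\varrho^k)+O(K^2\varrho^{2k})\le1 .$$

Block weights of total mass at most 1 give mass at most 1 to the concatenations of any fixed length. Under both $p_n$ and $q_n$ we therefore have

$$\mathbb E\,e^{y\Phi(cx^nc)}=O\big(e^{n(y\bar\Phi+K\varrho^k)}\big). \tag{18}$$

Let the FA accept when $W_k\ge n(\bar W_p+\bar\Phi-K\varrho^k/s)$. Apply Markov's inequality as in Theorem 1, using (12) and (18). With $y=-s$, the false positive probability is $O(e^{-n\lambda})$. With $y=1-s$, the false negative probability under any attack is $O(e^{-n(\varepsilon^*-K\varrho^k/s)})$. Thus $\varepsilon_k\ge\varepsilon_\infty-K\varrho^k/s$. □

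### 3.4. Binary sources

A binary pair is generic exactly when

$$\ell(0,0)\ne\ell(1,1)\quad\text{and}\quad\ell(0,0)+\ell(1,1)\ne\ell(0,1)+\ell(1,0).$$

Every such pair is overlapping. Under the conditions of Theorem 2, no finite window is optimal, even if one of the two sources is memoryless.

When $t_X,t_Y\le1$ the solution is fully explicit. Both $\xi$ and $\eta$ lie between $t_X$ and $t_Y$, so part 1 of Lemma 1 lets us take $m_0=1$. Every block other than $b$ has exactly one cell. The payoff is (11), with $\varphi$ determined by

$$M(b,b)e^{-\varphi}\Big[1+M(b,a)M(a,b)\sum_{m\ge1}M(a,a)^{m-1}F_m(\xi)^{1-s}F_m(\eta)^se^{-(m+1)\varphi}\Big]=1 .$$

In this case any $\delta_1<(L-L')/3$ is small enough. To see this, let $n_m=\bar N_{I_m}(t)$ and $n_0=0$, with $t\le1$. The recursion for $F_m$ gives

$$n_{m+1}-n_m=\frac{tF_{m-1}}{F_{m+1}}\,(1-n_m+n_{m-1}),$$

so $0\le n_{m+1}-n_m\le\frac12$ by induction. The identity $F_{m+m'+1}=F_{m+1}F_{m'+1}+tF_mF_{m'}$ then gives

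$$0\le n_{m+m'+1}-n_m-n_{m'}\le1.$$

Turning one letter of the erased word into $a$ thus raises $\sum n_m$ by an amount in $[0,1]$. A noncritical change from $b$ to $a$ does this at its own position. It also creates at most two marks, each of which becomes an $a$ on erasure. Hence $N-\sum n_m$ changes by at most 2, and by (7) $V$ changes by at most $2\delta$. Lemma 2 holds with $\theta'=L'+2\delta$.

For example, let $Y$ be a fair coin, and let $P_X(0|1)=\frac12$ and $P_X(0|0)=\frac34$. Then $a=0$, $t_X=\frac29$, $t_Y=1$, $L=\log\frac92$ and $L'=\log2$. Theorems 1 and 3 hold for all $s\in(0,1)$ and $0<\delta<\frac13\log\frac94$. If instead $P_X(0|0)=\frac14$, then $\tau(s)=6^{1-s}$, and the pair passes from the high to the low regime as $\lambda$ grows.

## 4. CONCLUSIONS

For generic first-order Markov sources with positive transition probabilities, an arbitrarily small Hamming budget makes Markov types suboptimal. This holds for every nontrivial false positive exponent, with at most one value excluded. If critical substitutions cannot overlap, one extra letter of context restores optimality. If they can, no finite window does.

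Our results do not cover large distortions, the boundary value $\tau=2$, or non-generic pairs such as two symmetric binary chains. In the high regime we have proved that every finite window loses, but we have not determined the rate of the loss. Sources of higher order, whose critical substitutions can overlap in more ways, also remain open.
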